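\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rep}{\rightsquigarrow}

\title{\sc A Scaling Law for the Expected Divergence\\ from Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting Kullback-Leibler divergence of a Dirichlet random
distribution from hierarchical models whose dimension is a fraction $\kappa$ of
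the number of states. The models need not be decomposable, and they include the
$k$-interaction models. If no single variable is influential, the limit is an
explicit function of $\kappa$ and the concentration parameter. This condition is
also necessary for the law to hold for all concentration parameters. The same law
governs all exponential families that contain the uniform distribution and have
an incoherent tangent space. For concentrated priors we compute the expected
divergence from every hierarchical model to second order. To this order, partition
models are the worst hierarchical models of their dimension, and models without
influential variables are the best.
\end{abstract}

\section{Introduction}

Let $\Mcal$ be a set of probability distributions on $N$ states. The error made
when a distribution $p$ is replaced by its best approximation in $\Mcal$ is
\[
D(p\|\Mcal)=\inf_{q\in\Mcal}\sum_{i=1}^N p_i\log\frac{p_i}{q_i}.
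\]
Mont\'ufar and Rauh~\cite{MR} proposed to judge a model by the mean
$\langle D(p\|\Mcal)\rangle$ of this error under a Dirichlet prior, and studied how
the mean scales with $N$ and with the dimension of~$\Mcal$. Using integrals
from~\cite{WW}, they evaluated it for partition models, decomposable models, and
some related models, in all of which the best $q$ has a closed form. For the
uniform prior and small dimension they found the common limit $1-\gamma$, where
$\gamma$ is Euler's constant, and suggested that this is a general phenomenon.

The value $1-\gamma$ is already attained by the uniform distribution alone. Beyond
it, the scaling question remained open for the standard models without a
closed-form projection. We ask: How does the error decrease once the dimension is
large enough to matter? What is it for the model of all interactions up to
order~$k$? When does it depend on the dimension alone?

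Our main result is a scaling law. For the symmetric Dirichlet prior with parameter
$a$ there is a function $\Phi_a$ such that
\[
D(p\|\Mcal)\approx\Phi_a(\dim\Mcal/N)
\]
for most $p$, whenever $\Mcal$ is a large hierarchical model without influential
variables. Conversely, an influential variable makes the error strictly larger when
$a$ is large. For $n$ binary variables and the uniform prior, the error of the
$k$-interaction model falls from $1-\gamma$ to $0$ in a window of width of order
$\sqrt n$ around $k=n/2$, and we obtain the exact profile.

Formulas of the type of $\Phi_a$ are known for regression with a Gaussian random
design~\cite{DM,EK}; we use the Hilbert space form given by Bellec and
Koriyama~\cite{BK}. A hierarchical model, however, is a fixed design. The closest
results on structured designs that we know are those of Dudeja, Lu and
Sen~\cite{DLS,DSL}, for matrices with random signs, and of Gorini, Jones, Kunisky
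and Pesenti~\cite{GJKP}, for polynomial iterations with deterministic matrices.
They require off-diagonal entries of size $N^{-1/2+o(1)}$. The projection onto a
$k$-interaction model in the critical window has entries of order
$(\log N)^{-1/2}$. We need only that the entries tend to zero, at any rate. A
second difficulty is that a lower bound on the divergence calls for a
non-negative table with \emph{exactly} the margins of~$p$, whereas iterative
methods give approximate ones. We overcome this by a rounding argument.

Section~\ref{sec:prelim} introduces the models and the function $\Phi_a$.
The theorems are stated in Section~\ref{sec:results}, and
Section~\ref{sec:disc} compares them with the conjectures of~\cite{MR}.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exponential families and hierarchical models}

A linear space $V\subseteq\R^N$ that contains the constants defines the
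\emph{exponential family} $\Ecal_V$ of all distributions proportional to
$e^\theta$, $\theta\in V$. Its dimension is $\dim V-1$. Every exponential family
containing the uniform distribution has this form.

Let $P$ be the orthogonal projection onto $V$. For an $N\times N$ matrix put
$[A]_r=(N^{-1}\sum_{i,j}|A_{ij}|^r)^{1/r}$. We call a sequence of subspaces, with
$N\to\infty$, \emph{$\kappa$-incoherent} if
\[
[P-\kappa I]_4\to0 .
\]
This implies $\dim V/N\to\kappa$. For $\kappa\in\{0,1\}$ the converse holds,
because $[A]_4^2\le\|A\|_\op[A]_2$.

Consider $n$ variables with $N_1,\dots,N_n\ge2$ states, so that $N=\prod_iN_i$.
Let $\Scal$ be a simplicial complex on $\{1,\dots,n\}$, that is, a non-empty family
of subsets closed under taking subsets. The \emph{hierarchical model} $\Mcal_\Scal$
is $\Ecal_V$, where $V$ is spanned by the functions that depend only on the
variables in one face of $\Scal$. The \emph{$k$-interaction model} $\Mcal_{n,k}$
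has $N_1=\dots=N_n$ and $\Scal=\{S:|S|\le k\}$.

Let $S$ be a random set that contains each $i$ independently with probability
$1-1/N_i$. The \emph{relative dimension} of $\Mcal_\Scal$ is
$\kappa(\Scal)=\dim V/N=\Pr(S\in\Scal)$. The \emph{influence} of variable $i$ and
the maximal influence are
\[
\mu_i=\frac1{N_i}\Pr\big(S\setminus\{i\}\in\Scal,\ S\cup\{i\}\notin\Scal\big),
\qquad \mu(\Scal)=\max_i\mu_i .
\]
We also use the invariant $\nu(\Scal)=N^{-1}\sum_{i,j}P_{ij}^3$.

\subsection{Dirichlet prior and scaling function}

Throughout, $p\sim\Dir_{(a,\dots,a)}$ with $a>0$, and $\langle\cdot\rangle$ is the
expectation under this prior. The uniform prior is the case $a=1$. Let $X$ be a
gamma variable with shape $a$ and mean $1$, and let $Z$ be an independent standard
normal variable. Put $\ell(x,t)=x\log x-x-xt+e^t\ge0$. For $\kappa\in[0,1]$ define
\begin{equation}\label{eq:Phi}
\Phi_a(\kappa)=\inf\big\{\E\,\ell(X,b+\tau Z+U)\;:\;
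b\in\R,\ \tau\ge0,\ \E U^2\le\kappa\tau^2\big\},
\end{equation}
where $U$ ranges over functions of $(X,Z)$. A Lagrange multiplier for the
constraint turns this into a problem in three real variables:
\[
\Phi_a(\kappa)=\inf_{b,\,\tau\ge0}\ \sup_{\lambda>0}\
\Big\{\E\min_{t\in\R}\Big[\ell(X,t)+\frac{(t-b-\tau Z)^2}{2\lambda}\Big]
-\frac{\kappa\tau^2}{2\lambda}\Big\}.
\]
The inner minimum is attained where $t+\lambda e^t=b+\tau Z+\lambda X$.
We write $h(a)=\Gamma'(a+1)/\Gamma(a+1)+\gamma$ for the harmonic number.

\section{Expected divergences}\label{sec:results}

\begin{thm}\label{thm:law}
Let $a>0$ and $\kappa\in[0,1]$. For every $\kappa$-incoherent sequence of spaces
$V$ containing the constants,
\[
\big\langle\,|D(p\|\Ecal_V)-\Phi_a(\kappa)|\,\big\rangle\to0 .
\]
The function $\Phi_a$ is continuous and non-increasing, and
\begin{itemize}
\item $\Phi_a(0)=h(a)-\log(a)-\gamma$ and $\Phi_a(1)=0$,
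\item $0<\Phi_a(\kappa)<\Phi_a(0)$ for $0<\kappa<1$.
\end{itemize}
\end{thm}

The constant found in~\cite{MR} is thus the endpoint $\kappa=0$ of a curve.
For hierarchical models the range of validity of the law can be described exactly.

\begin{thm}\label{thm:iff}
For a sequence of hierarchical models with $N\to\infty$ and
$\kappa(\Scal)\to\kappa$, the following are equivalent:
\begin{itemize}
\item $\langle D(p\|\Mcal_\Scal)\rangle\to\Phi_a(\kappa)$ for every $a>0$,
\item $\mu(\Scal)\to0$.
\end{itemize}
If $\mu(\Scal)\ge c>0$ along the sequence, then for all $a\ge a_0(c)$,
\[
\liminf\langle D(p\|\Mcal_\Scal)\rangle\ge\Phi_a(\kappa)+\frac{c^3}{24a^2}.
\]
\end{thm}

We will see that $\sum_i\mu_i^2\le1/4$. Hence the law holds, as $n\to\infty$, for
all hierarchical models whose symmetries act transitively on the variables. The
main example is the following.

\begin{thm}\label{thm:kint}
Fix $a>0$ and let $n\to\infty$.
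\begin{itemize}
\item Uniformly in $k$ and $N_1$,
\[
\langle D(p\|\Mcal_{n,k})\rangle
=\Phi_a\Big(N_1^{-n}\sum_{j\le k}\binom nj(N_1-1)^j\Big)+o(1).
\]
\item For binary variables and $(2k-n)/\sqrt n\to t\in[-\infty,\infty]$, the
divergence $D(p\|\Mcal_{n,k})$ converges in mean to $\Phi_a(\Pr(Z\le t))$.
\end{itemize}
\end{thm}

The difference $D(p\|\Mcal_{n,k-1})-D(p\|\Mcal_{n,k})$ is the connected
information of order~$k$~\cite{Am,SSBB}. For a uniformly random distribution of $n$
bits these differences add up to about $1-\gamma$. By Theorem~\ref{thm:kint} this
total is carried by the orders $n/2+O(\sqrt n)$, with a deterministic limit profile.

The last theorem covers all hierarchical models, of any size, and measures the cost
of influential variables.

\begin{thm}\label{thm:second}
For every hierarchical model, with invariants $\kappa,\mu,\nu$, and every $a\ge1$,
\begin{align*}
\langle D(p\|\Mcal_\Scal)\rangle
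&=h(a)-\log(a)-\gamma-\frac{\kappa}{2a}+\frac{\nu}{12a^2}+O(a^{-11/5})\\
&=\Phi_a(\kappa)+\frac{\nu-\kappa^3}{12a^2}+O(a^{-11/5}),
\end{align*}
with absolute implied constants. Moreover,
\begin{itemize}
\item $\mu^3\le\nu-\kappa^3\le\mu\kappa(1-\kappa)$,
\item $\nu\le\kappa^2$, with equality if and only if $\Mcal_\Scal$ is a partition
model, that is, $V$ consists of the functions constant on the blocks of a partition.
\end{itemize}
\end{thm}

\section{Discussion}\label{sec:disc}

Incoherence is automatic at $\kappa=0$. So Theorem~\ref{thm:law} confirms the
phenomenon suggested in~\cite{MR} for all exponential families of dimension $o(N)$
that contain the uniform distribution.

At positive $\kappa$ the dimension alone does not determine the error, even for the
uniform prior. In~\eqref{eq:Phi} take $\kappa=1/8$, $\tau=1/\sqrt7$,
$U=(X-1-\tau Z)/8$ and the best $b$. This gives
\[
\Phi_1(\tfrac18)\le1-\gamma-\tfrac14+\log\tfrac87+\tfrac7{128}<0.3611 .
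\]
The hierarchical model that ignores three binary variables has the same relative
dimension. It is a partition model, and by~\cite{MR} its expected error is
$1-h(8)+\log8>0.3615$.

Mont\'ufar and Rauh conjectured that partition models minimize the expected
divergence among exponential families of a given dimension. Their own formulas
already give an exception on four states, where the independence model has error
$1/12$ and the two-dimensional partition models have error $\frac12\log2-\frac14$.
Theorem~\ref{thm:second} shows that the effect is systematic: to second order in
$1/a$, partition models \emph{maximize} the error among hierarchical models of
given relative dimension.

Our methods give no useful rate of convergence, and they do not apply to models
with hidden variables. We also leave two questions open:
\begin{itemize}
\item What is the limit at fixed $a$ in the presence of influential variables?
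\item Are partition models the worst hierarchical models for every $a$?
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

We construct nearly optimal elements of $V$ and of $V^\perp$ in
Section~\ref{ss:sim}. The first kind gives the upper bound in
Theorem~\ref{thm:law}. The second gives the lower bound, after the corrections of
Sections~\ref{ss:bounded} and~\ref{ss:delete}. Section~\ref{ss:hier} treats
hierarchical models.

\subsection{Notation and reductions}

Functions act on vectors coordinatewise, numbers are identified with constant
vectors, and $\av(v)=N^{-1}\sum_iv_i$. The Euclidean norm of a vector or tensor is
$\|\cdot\|$, and Lipschitz constants refer to it. Let $\iota$ be a uniform random
index, independent of everything else. We write $\|Y\|_2$ for the $L^2$ norm of a
random variable, and $\|v\|_2=\|v_\iota\|_2$ for a random vector. The arrow
$\Rightarrow$ denotes convergence in law together with second moments.

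Let $g$ be a standard Gaussian vector in $\R^N$. For an $L$-Lipschitz function $f$
we use the Poincar\'e inequality $\operatorname{Var}f(g)\le L^2$ and the
concentration inequality $\Pr(f(g)>\E f(g)+Lt)\le e^{-t^2/2}$.

Write $X=X(G)$ as an increasing function of a standard normal variable $G$, and put
$x_i=X(g_i)$. Then $p=x/\sum_ix_i$ has the Dirichlet law and is independent of
$\av(x)$. Optimizing over the constant part of $\theta$ gives
\[
F:=\inf_{\theta\in V}\av\ell(x,\theta)=\av(x)\,D(p\|\Ecal_V).
\]
Thus $D(p\|\Ecal_V)=\E[F|p]$, and the convergence in Theorem~\ref{thm:law} follows from
\begin{equation}\label{eq:goal}
\E(F-\Phi_a(\kappa))_+\to0,\qquad\liminf\E F\ge\Phi_a(\kappa).
\end{equation}
Let $\varphi(y)=y\log y-y+1$. If $y\ge0$, $y-x\perp V$ and $\theta\in V$, then
\begin{equation}\label{eq:dual}
\av\ell(x,\theta)=\av\varphi(x)-\av\varphi(y)+\av\ell(y,\theta).
\end{equation}
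In particular $F\ge\av\varphi(x)-\av\varphi(y)$.

Following~\cite{BK}, we use the closed circular cones
\[
\Kcal_\kappa=\{\Theta\in L^2(G,Z):\E\Theta=0,\
\E\Theta Z\ge\sqrt{1-\kappa}\,\|\Theta\|_2\}.
\]
They have three elementary properties.
\begin{itemize}
\item[(K1)] The variables $b+\tau Z+U$ in~\eqref{eq:Phi} lie in $\R+\Kcal_\kappa$.
For $\kappa<1$ every $\Theta\in\R+\Kcal_\kappa$ has this form, with $b=\E\Theta$ and
$\tau=\E\Theta Z/(1-\kappa)$. Both claims follow by expanding
$\|\Theta-\E\Theta-\tau Z\|_2^2$.
\item[(K2)] For $0<\kappa<1$ the dual cone of $\R+\Kcal_\kappa$ is
$\Kcal_{1-\kappa}$, since the half-angles add up to $\pi/2$. Lipschitz functions are
dense in $\Kcal_\kappa$, since it has interior points in the space of centred variables.
\item[(K3)] For $\kappa<1$, a subset of $\R+\Kcal_\kappa$ that is bounded in
probability is bounded in $L^2$. Otherwise some sequence $\Theta/\|\Theta\|_2$ tends
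to zero in probability, hence weakly. Its inner products with $1$ and $Z$ then tend
to zero, which is impossible for unit vectors in this cone.
\end{itemize}

\subsection{Gaussian limits and the upper bound}\label{ss:sim}

The first lemma is a form of state evolution, as in~\cite{DLS,GJKP}, under the
hypothesis available here. The norm estimates in its proof are of the kind used
in~\cite{MS}.

\begin{lemma}\label{lem:transfer}
Let $A$ be a sequence of symmetric matrices with $\|A\|_\op=O(1)$, $[A]_4\to0$ and
$[A^2-\rho I]_4\to0$. There are a Gaussian Hilbert space $\Hcal$ independent of $G$
and a linear map $\Acal$ from $\Ycal=L^2(G,\Hcal)\ominus(\R\oplus\Hcal)$ to $\Hcal$
that multiplies inner products by $\rho$. There is also a linear relation $v\rep Y$,
between sequences of random vectors $v=v(g)$ and variables $Y\in L^2(G,\Hcal)$,
such that:
\begin{itemize}
\item[(i)] $f(g)\rep f(G)$ if $f(G)\in L^2$. If $v\rep Y$, then $f(g,v)\rep f(G,Y)$
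for Lipschitz $f$, and $f(g)v\rep f(G)Y$ for bounded $f$.
\item[(ii)] If $v\rep Y\in\Ycal$, then $Av\rep\Acal Y$.
\item[(iii)] If $v\rep Y$, then $(g_\iota,v_\iota)\Rightarrow(G,Y)$ and
$\|\E v-\E Y\|_2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_d(u)$ be the multiple Wiener integral of $u\in(\R^N)^{\otimes d}$ with
respect to $g$. We use the product formula, hypercontractivity, and the following
theorem of Nualart--Peccati and Peccati--Tudor
\cite[Theorems 5.2.7 and 6.2.3]{NP}. Consider a vector of multiple integrals of
fixed orders with symmetric kernels. If its covariance converges, and the partial
contractions of each kernel with itself tend to zero in norm, then it converges in
law to the centred Gaussian vector with the limiting covariance.

\emph{Step 1: products.}
A \emph{flattening} of a tensor is a matrix obtained by splitting its indices into
two non-empty groups. A \emph{field} is a sequence of random vectors $z_i=J_d(u_i)$,
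with $d\ge1$ fixed, such that all flattenings of the $(d+1)$-index tensor $(u_i)_i$
have operator norm $O(1)$. In particular $\|u_i\|=O(1)$. Symmetrizing the kernels
preserves bounds on flattenings.

The \emph{product} of $k\ge2$ fields has the kernels
$v_j=u_j^1\otimes\dots\otimes u_j^k$. We claim that it is a field, and that
\begin{equation}\label{eq:flat}
\text{every flattening of }\textstyle\sum_jc_jv_j
\text{ has operator norm }O(\max_j|c_j|).
\end{equation}
A splitting of the indices turns $u_j^l$ into a matrix $M_j^l$, possibly with a
single row or column. If factor $l$ has a column index, then
$\|\sum_j(M_j^l)^\top M_j^l\|_\op=O(1)$, since this is the squared norm of a
flattening of $(u_j^l)_j$. The bound persists after tensoring $M_j^l$ with other
factors, which have bounded norms. This proves that the product is a field, as we
may place $j$ among the row indices.

For~\eqref{eq:flat}, since $k\ge2$ we may assume that factor $1$ has a row index and
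another factor has a column index. With $B_j=\bigotimes_{l\ge2}M_j^l$, the operator
Cauchy--Schwarz inequality gives
\[
\Big\|\sum_jc_j(M_j^1\otimes I)(I\otimes B_j)\Big\|_\op
\le\max_j|c_j|\,\Big\|\sum_jM_j^1(M_j^1)^\top\Big\|_\op^{1/2}
\Big\|\sum_jB_j^\top B_j\Big\|_\op^{1/2},
\]
and both norms on the right are $O(1)$.

\emph{Step 2: systems.}
Put $C(z,z')=(\E z_iz_j')_{i,j}$. Call a countable family of fields $z^\alpha$, with
symmetric kernels, a \emph{system} if
\begin{itemize}
\item[(a)] $\av(\delta^\alpha)\to0$, where $\delta_i^\alpha$ is the largest operator
norm of a flattening of $u_i^\alpha$ (zero for order one),
\item[(b)] $[C(z^\alpha,z^\beta)-\Sigma_{\alpha\beta}I]_4\to0$ for some constants
$\Sigma_{\alpha\beta}$.
\end{itemize}
Let $\hat z=(\hat z^\alpha)$ be centred Gaussian with covariance $\Sigma$. Fix
finitely many members. There are $N-o(N)$ \emph{good} indices $i$ for which the
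$\delta_i^\alpha$, and all entries in row $i$ of the matrices in~(b), are uniformly
$o(1)$. A partial contraction of $u_i^\alpha$ with itself has norm at most
$\delta_i^\alpha\|u_i^\alpha\|$. Hence $z_i=(z_i^\alpha)_\alpha$ converges in law to
$\hat z$, uniformly over good $i$. Likewise $(z_i,z_j)$ converges to two independent
copies of $\hat z$, uniformly over good $i\ne j$. All moments are bounded, for all
indices. Therefore
\begin{equation}\label{eq:clt}
\|\E f(z)-\E f(\hat z)\|_2\to0
\quad\text{for continuous $f$ of polynomial growth.}
\end{equation}

Let $\xi$ be the product of $z^{\alpha_1},\dots,z^{\alpha_k}$, and let $H$ be the Wick
polynomial with $H(\hat z)={:}\hat z^{\alpha_1}\cdots\hat z^{\alpha_k}{:}$. Then
\begin{equation}\label{eq:wick}
\|\xi_i-H(z_i)\|_2=o(1)\quad\text{uniformly over good }i .
\end{equation}
To see this, expand $z_i^\alpha\xi_i$ by the product formula, as a sum over partial
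matchings of the indices of $u_i^\alpha$ with those of $v_i$. The empty matching
gives the product of $k+1$ fields. The matchings of all indices of $u_i^\alpha$ with
all indices of the $l$th factor give $\Sigma_{\alpha\alpha_l}+o(1)$ times the product
with that factor omitted. In any other matching, $u_i^\alpha$ and some factor are
contracted along a non-empty set of indices that is a proper subset for at least one
of the two. This contraction has norm $o(1)$, and by Cauchy--Schwarz so has the
whole term. Thus products satisfy the recursion of Wick polynomials up to $o(1)$,
and~\eqref{eq:wick} follows by induction on~$k$.

\emph{Step 3: covariances of products.}
Let $\xi,\xi'$ be products of members of a system, each with at least two factors.
Put $M=C(\xi,\xi')$ and $c=\E H(\hat z)H'(\hat z)$. We claim that
\begin{equation}\label{eq:cov}
[M-cI]_2\to0 .
\end{equation}
By Step 2, the entries of $M-cI$ with two good indices are uniformly $o(1)$. So it
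suffices to show that all rows and columns of $M$ have $\ell^1$ norm $O(1)$. If the
orders differ, then $M=0$. Otherwise, for $|c_l|\le1$, the sum $\sum_lc_lM_{jl}$ is
$d!$ times the inner product of $v_j$ with the symmetrization of $\sum_lc_lv_l'$.
The tensor $v_j$ has a flattening of rank one and bounded norm, so this inner product
is $O(1)$ by~\eqref{eq:flat}. The same argument applies to columns.

\emph{Step 4: construction.}
Let $\Zcal_0=\{g\}$. Let $\Zcal_{t+1}$ consist of $g$, $Ag$, and $A\xi$ for all
products $\xi$ of at least two members of $\Zcal_t$, repetitions allowed. These
families increase, and by induction they are systems. Indeed, $A\xi$ is a field
because $A$ acts on a single index. It satisfies~(a) by~\eqref{eq:flat}, because
$N^{-1}\sum_i\max_j|A_{ij}|\le[A]_4$. For~(b) we have $C(g,Ag)=A$ and $C(Ag,Ag)=A^2$.
The fields $g$ and $Ag$ are uncorrelated with $A\xi$, and
$[C(A\xi,A\xi')-cA^2]_2\to0$ by~\eqref{eq:cov}.

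Take the union of the $\Zcal_t$. Let $G$ be the Gaussian variable attached to $g$,
and $\Hcal$ the closed span of all the others, which are uncorrelated with $G$. By
the chaos decomposition, $G$ and the Wick monomials of degree at least two span a
dense subspace of $\Ycal$. Let $\Acal$ send $G$ to the variable attached to $Ag$, and
$H(\hat z)$ to the variable attached to $A\xi$. By the covariances just computed this
multiplies inner products by $\rho$, so it extends linearly and continuously to $\Ycal$.

Write $v\rep Y$ if for every $\eps>0$ there is a polynomial $\pi$ in finitely many
variables with $\|Y-\pi(\hat z)\|_2\le\eps$ and $\limsup\|v-\pi(z)\|_2\le\eps$.
Then~(iii) follows from~\eqref{eq:clt}. So does~(i), on approximating $f(G)$ or
$f(G,\pi(\hat z))$ by polynomials in $L^2$, and a bounded $f(G)$ by polynomials
in~$L^4$. For~(ii), replace $\pi(\hat z)$ by its projection onto $\Ycal$. This
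changes it by at most $\eps$, and by~\eqref{eq:clt} the same is asymptotically true of
$\pi(z)$. Now $\pi(\hat z)$ is a combination of $G$ and Wick monomials of degree at
least two. By~\eqref{eq:wick}, $A\pi(z)$ is within $o(1)$ of the linear combination of
fields that corresponds to $\Acal\pi(\hat z)$.
\end{proof}

For $s\in[0,1]$ split $Z=Z_s+(Z-Z_s)$ into independent centred Gaussians of
variances $s$ and $1-s$, independent of $G$. Put $\Theta_s=\E[\Theta|G,Z_s]$, and let
$Z'$ be a further independent standard normal variable. The next lemma realizes
elements of the cone inside $V$, up to a conditional expectation, which can only
lower a convex loss. The iteration is modelled on~\cite{Bo,MP}.

\begin{lemma}\label{lem:sim}
Let $V$ be $\kappa$-incoherent, let $\Theta\in\Kcal_\kappa$ be a Lipschitz function
of $(G,Z)$, and let $\eps>0$. There are $s\in[0,1]$, $\sigma\in[0,\eps]$ and maps
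$\theta:\R^N\to V$ with bounded Lipschitz constants such that $\theta=\theta(g)$
satisfies $\E\theta=0$ and $(g_\iota,\theta_\iota)\Rightarrow(G,\Theta_s+\sigma Z')$.
\end{lemma}

\begin{proof}
The matrix $A=P-\kappa I$ satisfies $A^2=\kappa(1-\kappa)I+(1-2\kappa)A$, so
Lemma~\ref{lem:transfer} applies with $\rho=\kappa(1-\kappa)$. If $\kappa=0$ or
$\Theta=0$, take $\theta=0$. If $\kappa=1$, take $\theta=P\Theta_0(g)$. In these cases
$s=\sigma=0$.

Otherwise write $\Theta=\tau Z+U$ with $\tau=\E\Theta Z>0$. Then $U\perp1,Z$ and
$(1-\kappa)\|U\|_2^2\le\kappa\tau^2$. The functions
$U_s(y,w)=\E\,U(y,w+\sqrt{1-s}\,Z')$ are Lipschitz. Starting from $W_0=0$, define
\[
s_t=\E W_t^2,\qquad Y_t=U_{s_t}(G,W_t),\qquad W_{t+1}=\Acal Y_t/(\kappa\tau).
\]
This is well defined. If $s_t\le1$, then $\E Y_t=0$ and $\E W_tY_t=s_t\E ZU=0$. The
orthogonal complement of $W_t$ in $\Hcal$ is independent of $(G,W_t)$, so
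$Y_t\in\Ycal$. Also $\|Y_t\|_2\le\|U\|_2$, which gives $s_{t+1}\le1$.

We claim that $\E W_tW_{t'}=s_t$ for all $t'\ge t$. This is clear for $t=0$. If it
holds for $t$, then $W_{t'}-W_t$ is independent of $(G,W_t)$ and has variance
$s_{t'}-s_t$. Hence $\E[Y_{t'}|G,W_t]=Y_t$ and $\E Y_tY_{t'}=\E Y_t^2$, which is the
claim for $t+1$. In particular $s_t$ is non-decreasing, and we can fix $t$ with
$\sigma=\tau\sqrt{s_{t+1}-s_t}\le\eps$.

Now put $w^0=0$, $y^j=U_{s_j}(g,w^j)$ and $w^{j+1}=Ay^j/(\kappa\tau)$. For $j\le t$
these maps have bounded Lipschitz constants. By Lemma~\ref{lem:transfer},
\[
Py^t/\kappa=y^t+\tau w^{t+1}\rep(Y_t+\tau W_t)+\tau(W_{t+1}-W_t).
\]
Jointly with $G$, the right side has the law of $\Theta_{s_t}+\sigma Z'$. Let $\theta$
be $Py^t/\kappa$ minus its mean, which lies in $V$ and is negligible by~(iii).
\end{proof}

\begin{proof}[Proof of the first half of~\eqref{eq:goal}]
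In~\eqref{eq:Phi} it suffices to use bounded Lipschitz functions $U$ of $(G,Z)$. To
see this, first replace $U$ by $U1_{|U|\le M}$, and then approximate almost surely by
uniformly bounded Lipschitz functions of no larger norm. Dominated convergence
applies in both steps.

For such a $\Theta=b+\tau Z+U$, apply Lemma~\ref{lem:sim} to $\Theta-\E\Theta$ and
add $\E\Theta$ to the resulting vector $\theta$. By the Poincar\'e inequality, the
empirical law of the pairs $(g_i,\theta_i)$ converges in probability. By
concentration, $\ell(x_\iota,\theta_\iota)$ is bounded in $L^2$. So
$\av\ell(x,\theta)$, which is at least $F$, converges in $L^1$ to
\[
\E\,\ell(X,\Theta_s+\sigma Z')\le\E\,\ell(X,\Theta)+(e^{\sigma^2/2}-1)\,\E e^\Theta .
\]
The inequality is Jensen's, and $\sigma$ is arbitrarily small.
\end{proof}

\subsection{The lower bound for bounded weights}\label{ss:bounded}

To apply~\eqref{eq:dual} we must make a vector non-negative without leaving
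$x+V^\perp$. Repairing a few coordinates damages others, and the damaged set may grow
with each repair. We therefore average over many successive repairs, arranged so that
each coordinate is damaged at most once. The device of freezing coordinates is
familiar from discrepancy theory~\cite{LM}.

\begin{lemma}\label{lem:round}
Fix $L$. Let $w=w(g)$ be an $L$-Lipschitz map into a subspace $W\subseteq\R^N$, with
$\E w=0$. For a set $B$ of indices let $w^B$ be the orthogonal projection of $w$ onto
$\{v\in W:v|_B=0\}$. With probability $1-o(1)$ the following hold for all $B$.
\begin{itemize}
\item[(i)] If $|B|\le\beta N$ and $\beta\le1$, then
$\av(w-w^B)^2\le9L^2\beta\log(e/\beta)$.
\item[(ii)] Fix $\beta\le1/3$. If $|B|\le\beta N$, there is $B'\supseteq B$ with
$|B'|\le2\beta N$ and $\max_i|w_i^{B'}|\le6L\sqrt{\log(1/\beta)}$.
\item[(iii)] Let $\eta>0$ and $L\ge L_0(\eta)$. If $|B|\le e^{-L^3}N$, there is
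$w'\in W$ with $w'|_B=0$ and $\av(w-w')^2\le1/L$ such that each $w_i'$ is within $\eta$
of the interval between $0$ and $w_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $|B|=b\ge1$. The vector $w-w^B$ is the projection of $w$ onto a fixed space
of dimension at most $b$. So $\E\|w-w^B\|^2\le L^2b$ by the Poincar\'e inequality. By
concentration, $\|w-w^B\|$ exceeds $3L\sqrt{b\log(eN/b)}$ with probability at most
$(eN/b)^{-2b}$. The sum over all $B$ is at most $\sum_{b=1}^N(eN/b)^{-b}=o(1)$.
Finally, $\beta\log(e/\beta)$ increases on $(0,1]$. The other parts are deterministic
consequences of~(i).

(ii) As long as some coordinate of $w^B$ violates the bound, add its index to $B$. By
Pythagoras, each step increases $\|w-w^B\|^2$ by more than $36L^2\log(1/\beta)$. After
$\lceil\beta N\rceil$ steps the set would have at most $3\beta N$ elements, and~(i)
would give $\|w-w^B\|^2\le27L^2\beta N\log(1/\beta)$, a contradiction. So the process
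stops earlier.

(iii) Put $\eps=e^{-L^3}$, $M=6L^{5/2}$, $k=\lceil2M/\eta\rceil$ and
$K=2+72\eta^{-2}L^2(1+L^3)$. Since $k\log K=o(L^3)$, we have
$2\eps K^k\le\sqrt\eps\le1/3$ for large $L$. Obtain $B_1$ from $B$ by~(ii). Given
$B_j$, add all $i$ with $|w_i-w_i^{B_j}|>\eta/2$, and enlarge the result by~(ii) to a
set $B_{j+1}$. By~(i) and Markov's inequality, induction gives
$|B_j|\le2\eps K^{j-1}N$ and $\max_i|w_i^{B_j}|\le M$ for $j\le k$. Let
\[
w'=\frac1k\sum_{j=1}^kw^{B_j}.
\]
Then $w'|_B=0$, and $\av(w-w')^2\le9L^2\sqrt\eps\log(e/\sqrt\eps)\le1/L$ for large
$L$. Fix $i$, and let $j_0$ be the number of $j\le k$ with $i\notin B_j$. For $j>j_0$
we have $w_i^{B_j}=0$. For $j<j_0$ we have $|w_i^{B_j}-w_i|\le\eta/2$, because
$i\notin B_{j+1}$. The term $j=j_0$ contributes at most $M/k\le\eta/2$ in absolute value.
\end{proof}

In the next two lemmas the gamma law is replaced by the law of a Lipschitz function
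$X=X(G)$ with values in $[1/m,m]$. As before $x=X(g)$, and $V$ is a
$\kappa$-incoherent sequence containing the constants.

\begin{lemma}\label{lem:smooth}
Let $0<\kappa<1$, and let $\psi$ be a function whose derivative has all difference
quotients in a compact subset of $(0,\infty)$. Let $\Theta$ minimize
$\E[\psi(\Theta)-X\Theta]$ over $\R+\Kcal_\kappa$, and let $\hat\theta$ minimize
$\av(\psi(\theta)-x\theta)$ over $V$. Put $Y=\psi'(\Theta)$ and
$y=\psi'(\hat\theta)$. Then
\[
Y-X\in\Kcal_{1-\kappa},\qquad\E(Y-X)\Theta=0,\qquad y-x\perp V .
\]
Moreover $y_\iota\Rightarrow Y$ and $\|\E(y-x)\|_2\to0$.
\end{lemma}

\begin{proof}
The minimizers exist by strong convexity, and the displayed relations are the
first-order conditions, by~(K2). The conjugate function $\psi^*$ has a Lipschitz
derivative, and $\psi^*(t)-ct^2$ is convex for some $c>0$. We have
$\E[X\Theta-\psi(\Theta)]=\E\psi^*(Y)$.

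Approximate $\Theta$ and $Y-X$ within $\eps$ in $L^2$ by Lipschitz elements
$\tilde\Theta$ and $\tilde R$ of their cones. The space $V^\perp$ is
$(1-\kappa)$-incoherent. So Lemma~\ref{lem:sim} gives a vector $\theta\in V$ for
$\tilde\Theta$ (with the mean added back) and a centred vector $r\in V^\perp$ for
$\tilde R$. Since $y-x\perp V$ and $(\psi^*)'(y)\in V$,
\[
\av(x\theta-\psi(\theta))\le\av\psi^*(y)\le\av\psi^*(x+r)-c\av(x+r-y)^2 .
\]
Take expectations, let $N\to\infty$, and write $o_\eps(1)$ for terms that vanish with
$\eps$. By Jensen's inequality the limit on the left is at least
$\E\psi^*(Y)-o_\eps(1)$, while
\[
\lim\E\av\psi^*(x+r)\le\E\psi^*(Y)-c\|\tilde R-\tilde R_s\|_2^2+o_\eps(1).
\]
Hence $\|\tilde R-\tilde R_s\|_2$ and $\limsup\|x+r-y\|_2$ are both $o_\eps(1)$. The
last two claims follow as $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $\kappa<1$, then
$\liminf\E F\ge\inf\{\E\,\ell(X,\Theta):\Theta\in\R+\Kcal_\kappa\}$.
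\end{lemma}

\begin{proof}
Suppose first that $\kappa>0$. Let $T\ge T_0=\log(2m)$ and $\Lambda\ge e^T$. Let $\psi$
be the $C^1$ function equal to $e^t$ on $[-T,T]$, with $\psi''=e^T$ to the right of
this interval and $\psi''=1/\Lambda$ to the left. Take $\Theta,Y,y$ from
Lemma~\ref{lem:smooth}, and put $R=Y-X$. We claim that
\begin{equation}\label{eq:tail}
|\Theta|\le C(1+|Z|),
\end{equation}
with $C$ independent of $T$ and $\Lambda$.

Since $\psi(t)-Xt\ge|t|/(2m)-O(1)$, comparison with $\Theta=0$ bounds $\E|\Theta|$.
By~(K3), $\|\Theta\|_2$ is bounded too. This proves the claim if
$\Theta^\circ=\Theta-\E\Theta$ vanishes. If $R=0$, then $|\Theta|\le T_0$. Otherwise
$\Theta^\circ/\|\Theta^\circ\|_2$ and $R/\|R\|_2$ are orthonormal, and their inner
products with $Z$ are at least $\sqrt{1-\kappa}$ and $\sqrt\kappa$. So equality holds
in Bessel's inequality, and for some $\lambda>0$,
\[
\Theta+\lambda R=\E\Theta+\frac{\|\Theta^\circ\|_2}{\sqrt{1-\kappa}}\,Z .
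\]
As $R$ has the sign of $\Theta$ wherever $|\Theta|>T_0$, \eqref{eq:tail} follows.

The variable $\ell(X,\Theta)-\varphi(X)+\varphi(Y_+)-R\Theta$ vanishes for
$|\Theta|\le T$. It is always $O(e^{2|\Theta|})$, because $|Y|\le e^{|\Theta|}$.
By~\eqref{eq:tail} and $\E R\Theta=0$,
\begin{equation}\label{eq:value}
\E\varphi(X)-\E\varphi(Y_+)-\E\,\ell(X,\Theta)\to0
\quad\text{as }T\to\infty,\text{ uniformly in }\Lambda .
\end{equation}
With $\eta=e^{-T}/2$, \eqref{eq:tail} also gives, for some $c_T>0$ and all large $\Lambda$,
\[
\Pr(Y\le\eta)=\Pr(\Theta\le-T-\Lambda\eta)\le e^{-c_T\Lambda^2}.
\]

Next we bound the Lipschitz constant of $y$. For two inputs, the differences satisfy
$\Delta y=H\Delta\hat\theta$, where $H$ is diagonal with entries in
$[1/\Lambda,e^T]$, and $\Delta y-\Delta x\perp\Delta\hat\theta$. So
$\Delta y^\top H^{-1}\Delta y=\Delta x^\top H^{-1}\Delta y$, and Cauchy--Schwarz gives
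$\|\Delta y\|\le\sqrt{\Lambda e^T}\,\|\Delta x\|$. Thus $w=y-x-\E(y-x)\in V^\perp$ is
$L$-Lipschitz in $g$ with $L=C_T\sqrt\Lambda$, and $(x+w)_\iota\Rightarrow Y$. For
$B=\{i:x_i+w_i<\eta\}$, Markov's inequality gives
\[
\limsup_N\Pr(|B|>e^{-L^3}N)\le\exp(C_T^3\Lambda^{3/2}-c_T\Lambda^2),
\]
which tends to zero as $\Lambda\to\infty$.

Outside this event and the exceptional event of Lemma~\ref{lem:round}, take $w'$ from
part~(iii) of that lemma. Then $x+w'\ge0$. Indeed, on $B$ it equals $x$, and off $B$
both $x_i$ and $x_i+w_i$ are at least $\eta$. So~\eqref{eq:dual} gives
$F\ge\av\varphi(x)-\av\varphi(x+w')$. On the exceptional events we use $F\ge0$ and
the boundedness of $\varphi(x)$. For every $\delta>0$ there is $C_\delta$ with
\[
|\varphi(t_+)-\varphi(t'_+)|\le\delta(1+t^2)+C_\delta(t-t')^2 .
\]
Hence $\liminf\E F\ge\E\varphi(X)-\E\varphi(Y_+)-\delta(1+\E Y^2)-o(1)$ as
$\Lambda\to\infty$, and $\E Y^2$ is bounded by~\eqref{eq:tail}. Letting
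$\Lambda\to\infty$, then $\delta\to0$, then $T\to\infty$, we conclude by~\eqref{eq:value}.

If $\kappa=0$, take $w=(I-P)(\E X-x)$ and $\eta=1/(2m)$. Then
$\|x+w-\E X\|_2^2=\operatorname{Var}(X)\dim V/N\to0$, so $\E|B|=o(N)$. The preceding
paragraph applies with $Y=\E X$ and arbitrarily large $L$. It gives
$\liminf\E F\ge\E\varphi(X)-\varphi(\E X)=\E\,\ell(X,\log\E X)$.
\end{proof}

\subsection{Deleting extreme weights}\label{ss:delete}

\begin{lemma}\label{lem:delete}
Let $V$ be $\kappa$-incoherent, and delete each coordinate independently with
probability $\delta<1-\kappa$. Let $P'$ be the projection onto the restriction of $V$
to the remaining coordinates. Then $[P'-\frac{\kappa}{1-\delta}I]_4\to0$ in probability.
\end{lemma}

\begin{proof}
For $\kappa=0$ this follows by counting dimensions. Otherwise let $\Pi$ be the
diagonal projection onto the remaining coordinates, and put $\bar\Pi=\Pi-(1-\delta)I$
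and $A=P-\kappa I$. We first show that $\E[M]_4^4\to0$ for every word
$M=A\bar\Pi A\cdots\bar\Pi A$.

Realize the deletion indicator of $i$, a random sign, and a standard normal variable as
three independent functions of $g_i$. Let $\xi$ be the vector of signs or the vector of
normal variables. A centred function of $G$ lies in $\Ycal$, and so does its product
with an element of $\Hcal$. By Lemma~\ref{lem:transfer}, $(M\xi)_\iota$ therefore has a
centred Gaussian limit, with the same variance for both choices of $\xi$. The rows of
$M$ have bounded norm and are independent of $\xi$, so the eighth moments are bounded.
Hence the two fourth moments have the same limit. They differ by exactly $2\E[M]_4^4$.

Thus all alternating words in $A$ and $\bar\Pi$ that contain $A$ tend to zero in
$[\cdot]_4$, in probability. Their normalized traces tend to zero, as does that of
$\bar\Pi$. This says that the projections $Q=I-P$ and $\Pi$ are asymptotically free.
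Since $A^2$ and $\bar\Pi^2$ are affine in $A$ and $\bar\Pi$ respectively, it also
follows that
\[
[(\Pi Q\Pi)^k-\beta_k\Pi]_4\to0
\]
for constants $\beta_k$. The number $(1-\delta)\beta_k$ is the corresponding moment
of two free projections with traces $1-\kappa$ and $1-\delta$. As $k\to\infty$ it tends
to the trace of their intersection. For free projections with traces $t$ and $t'$ this
trace is $(t+t'-1)_+$ \cite[Example 3.6.7]{VDN}, here $1-\kappa-\delta$.

Let $Q'=\Pi-P'$ be the projection onto $V^\perp\cap\operatorname{im}\Pi$. Its rank is at
least $(1-\kappa-\delta-o(1))N$, and $0\le(\Pi Q\Pi)^k-Q'\le I$. Taking traces,
\[
[(\Pi Q\Pi)^k-Q']_2^2\le(1-\delta)\beta_k-(1-\kappa-\delta)+o(1).
\]
The lemma follows as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For $\kappa=1$, the variable $\log X+\eps Z$ is admissible in~\eqref{eq:Phi} with a large
$\tau$. So $\Phi_a(1)=0$, and the second half of~\eqref{eq:goal} is trivial.

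Let $\kappa<1$ and let $m$ be large. Delete the coordinates with $x_i\notin[1/m,m]$, and
let $\delta$ be the probability of deletion. Dropping these terms can only decrease $F$.
Given the deleted set, the other weights are independent copies of the variable $X'$
obtained by conditioning $X$ on $[1/m,m]$. Its density is bounded below on that
interval, so $X'$ is an increasing Lipschitz function of a standard normal variable.
Put $\kappa'=\kappa/(1-\delta)$. Lemmas~\ref{lem:bounded} and~\ref{lem:delete}, with
Fatou's lemma along almost surely convergent subsequences, give
\[
\liminf\E F\ge(1-\delta)\inf\{\E\,\ell(X',\Theta):\Theta\in\R+\Kcal_{\kappa'}\}.
\]
Choose $\Theta$ within $1/m$ of this infimum, and write $\Theta=b+\tau Z+U(X',Z)$ as
in~(K1). As $m\to\infty$ the losses stay bounded and the laws of $X'$ are tight in
$(0,\infty)$. So $\Theta$ stays bounded in probability, and by~(K3) $b$ and $\tau$ stay
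bounded. Extend $U$ by zero to $X\notin[1/m,m]$. Then
$\E\,U(X,Z)^2\le(1-\delta)\kappa'\tau^2=\kappa\tau^2$, and hence
\[
\Phi_a(\kappa)\le(1-\delta)\,\E\,\ell(X',\Theta)
+\E\big[\ell(X,b+\tau Z)1_{X\notin[1/m,m]}\big].
\]
The last term tends to zero as $m\to\infty$. This proves~\eqref{eq:goal}.

Monotonicity of $\Phi_a$ is clear, and Jensen's inequality gives
$\Phi_a(0)=\E X\log X=h(a)-\log(a)-\gamma$. For $\kappa>0$, the loss of
$\tau(Z+\sqrt\kappa\operatorname{sign}(X-1))$ has derivative $-\sqrt\kappa\,\E|X-1|$ at
$\tau=0$, so $\Phi_a(\kappa)<\Phi_a(0)$. If $\Phi_a(\kappa)=0$ with $\kappa<1$, then a
minimizing sequence tends to $\log X$ in probability, and weakly by~(K3). This is
impossible, since $\log X\notin\R+\Kcal_\kappa$. Continuity is proved after
Lemma~\ref{lem:hier}.
\end{proof}

\subsection{Hierarchical models}\label{ss:hier}

\begin{lemma}\label{lem:hier}
For a hierarchical model, all diagonal entries of $P$ equal $\kappa$, and the largest
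absolute value of an off-diagonal entry is $\mu$. Moreover $\sum_i\mu_i^2\le1/4$ and
$[P-\kappa I]_4^4\le\mu^2/4$, and the two statements about $\nu$ at the end of
Theorem~\ref{thm:second} hold.
\end{lemma}

\begin{proof}
Identify the state space with $\prod_i\mathbb Z/N_i\mathbb Z$. The complexification of
$V$ is spanned by the characters $\chi_\omega$ for which the support of $\omega$ lies in
$\Scal$. Let $f$ be the indicator function of these $\omega$. For uniform $\omega$,
\[
P_{uv}=\E f(\omega)\chi_\omega(u-v),
\]
and the support of $\omega$ has the law of $S$. In particular $P_{uu}=\kappa$. Since
$\Scal$ is closed under subsets, $f=f_i+1_{\omega_i=0}\,\partial_if$, where $f_i$ and
$\partial_if$ take values in $\{0,1\}$ and do not depend on $\omega_i$. Also
$\mu_i=\E\,\partial_if/N_i$. If $u_i\ne v_i$, then $f_i$ contributes nothing to $P_{uv}$.
So $|P_{uv}|\le\mu_i$, and $P_{uv}=\mu_i$ if $u$ and $v$ differ only in variable~$i$.

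The identity $\sum_{v\ne u}P_{uv}^2=\kappa(1-\kappa)$ now gives the bounds on
$\sum_i\mu_i^2$ and $[P-\kappa I]_4$, and $\nu-\kappa^3\le\mu\kappa(1-\kappa)$. Since
$|P_{uv}|\le\kappa$, we have $\nu\le\kappa^2$, with equality exactly when all entries
are $0$ or $\kappa$. As $P_{uv}=\kappa$ means that columns $u$ and $v$ coincide, this
happens exactly when $P$ averages over the blocks of a partition.

Finally, $\nu=\E f(\omega)f(\omega')f(\omega'')$ for a uniform triple with sum zero,
whereas an independent triple gives $\kappa^3$. Impose the zero sum one variable at a
time. In variable $i$ the three entries remain pairwise independent, and the probability
that all vanish rises from $N_i^{-3}$ to $N_i^{-2}$. So the expectation changes by
\[
(N_i-1)N_i^{-3}\,\E\,\partial_if(\omega)\,\partial_if(\omega')\,\partial_if(\omega'')\ge0 .
\]
In the first step this equals $(N_i-1)\mu_i^3$. Starting with a most influential
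variable gives $\nu-\kappa^3\ge\mu^3$.
\end{proof}

\begin{proof}[Proof of the continuity of $\Phi_a$ and of Theorem~\ref{thm:kint}]
By Lemma~\ref{lem:hier}, hierarchical models with $\mu(\Scal)\to0$ and
$\kappa(\Scal)\to\kappa$ form a $\kappa$-incoherent sequence. For $\Mcal_{n,k}$ all
influences are equal, so $\mu\le1/(2\sqrt n)$. Every $\kappa\in[0,1]$ is a limit of
relative dimensions of binary models $\Mcal_{n,k}$ with $n\to\infty$.

Let $\kappa_j\to\kappa$. By the convergence already proved, we can choose for each $j$ a
binary model with $n\ge j$ whose relative dimension and expected divergence are within
$1/j$ of $\kappa_j$ and $\Phi_a(\kappa_j)$. These models form a $\kappa$-incoherent
sequence, so $\Phi_a(\kappa_j)\to\Phi_a(\kappa)$.

The first part of Theorem~\ref{thm:kint} follows by passing to subsequences along which
the relative dimension converges. The second follows from Theorem~\ref{thm:law} and the
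central limit theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We may assume that $a$ is large. We use only that $P$ has constant diagonal $\kappa$ and
fixes the constants. Replacing $V$ by a direct sum of copies of $V$ preserves these
properties, as well as $\nu$ and $\E F=\langle D(p\|\Mcal_\Scal)\rangle$. So we may let
$N\to\infty$ first. Write $v\approx v'$ if $\limsup_N\|v-v'\|_2=O(a^{-k})$ for every $k$,
with constants depending only on~$k$. Put
\[
\xi=x-1,\qquad\zeta=P\xi,\qquad\omega=\tfrac12P(\zeta^2).
\]
The rows of $P$ have norm at most one. So Bernstein's inequality bounds
$\Pr(|\xi_i|>t)$ and $\Pr(|\zeta_i|>t)$ by $2e^{-ca\min(t,t^2)}$. In particular
$\|\zeta\|_2=O(a^{-1/2})$ and $\|\omega\|_2=O(a^{-1})$.

The density of $\sqrt{2aX}$ is a log-concave multiple of the standard normal density.
By Caffarelli's contraction theorem~\cite{Ca}, this variable is a $1$-Lipschitz function
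of $G$. Let $\chi$ denote clipping to $[-1,1]$. Then $\chi(\xi)\approx\xi$ and
$\chi(P\chi(\xi))^2\approx\zeta^2$, and both left sides are $O(a^{-1/2})$-Lipschitz in
$g$. Therefore the centred vectors
\[
\zeta-\omega+\kappa/(2a)\in V,\qquad(I-P)(\zeta^2/2-\xi)\in V^\perp
\]
agree, in the sense of $\approx$, with centred $O(a^{-1/2})$-Lipschitz vectors in the
same spaces. To these apply Lemma~\ref{lem:round}(i) and~(ii), with
$\beta=\exp(-a^{1/10})$ and $B=\{i:x_i<1/2\}$. Note that $|B|\le\beta N$ with probability
$1-o(1)$. Subtract $\kappa/(2a)$ from the first resulting vector and add $x$ to the
second. We obtain $\theta\in V$ and $y\ge0$ with $y-x\perp V$ and
\[
\max_i|\theta_i|\le a^{-2/5},\qquad\theta\approx\zeta-\omega,\qquad
y\approx1+\zeta-\omega+\zeta^2/2 .
\]
On the exceptional event, of probability $o(1)$, we take $\theta=0$ and $y=x$.

The event $|\zeta_i|>a^{-2/5}$ contributes less than any power of $1/a$ to the moments
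below. Hence $\|\theta^2-\zeta^2\|_2$ and $\|\theta^3\|_2$ are $O(a^{-13/10})$, and so is
$\|y-e^\theta\|_2$. Since $\ell(y,\theta)\le(y-e^\theta)^2e^{-\theta}$,
equation~\eqref{eq:dual} shows that
\[
\E F=\E\varphi(X)-\E\av(x\theta-e^\theta+1)+O(a^{-13/5}).
\]
We expand the exponential. Because $\theta,\omega\in V$, we have
$\av(\xi\theta)=\av(\zeta\theta)$ and $\av(\zeta^2\omega)=2\av\omega^2$. Up to errors
$O(a^{-11/5})$,
\begin{gather*}
\E\av(\xi\theta-\theta^2/2)=\tfrac12\E\av(\zeta^2-\omega^2),\qquad
\E\av\theta^3=\E\av(\zeta^3-6\omega^2),\\
\E\av\theta^4=\E\av\zeta^4,\qquad\E\av|\theta|^5=0 .
\end{gather*}
Therefore
\[
\E\av(x\theta-e^\theta+1)
=\E\av\Big(\frac{\zeta^2}2-\frac{\zeta^3}6+\frac{\omega^2}2-\frac{\zeta^4}{24}\Big)
+O(a^{-11/5}).
\]
The second, third and fourth cumulants of $X$ are $1/a$, $2/a^2$ and $6/a^3$. So
$\E\av\zeta^2=\kappa/a$, $\E\av\zeta^3=2\nu/a^2$, and
\[
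\E\zeta_i^2\zeta_j^2=\frac{\kappa^2+2P_{ij}^2}{a^2}+\frac6{a^3}\sum_lP_{il}^2P_{jl}^2 .
\]
Using $\sum_jP_{ij}=1$ and $0\le\sum_{i,j}P_{ij}P_{il}^2P_{jl}^2\le1$, we find, up to
$O(a^{-3})$, that $\E\av\zeta^4=3\kappa^2/a^2$ and
$\E\av\omega^2=(\kappa^2+2\nu)/(4a^2)$. The total is $\kappa/(2a)-\nu/(12a^2)$, which
proves the first formula.

Apply this formula to binary interaction models whose relative dimension tends to
$\kappa$. For them $\nu\to\kappa^3$, and the expected divergence tends to
$\Phi_a(\kappa)$. Subtracting gives the second formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If $\mu(\Scal)\to0$, apply Lemma~\ref{lem:hier} and Theorem~\ref{thm:law}. If
$\mu(\Scal)\ge c$ along a subsequence, then Theorem~\ref{thm:second} and the continuity
of $\Phi_a$ give, along that subsequence,
\[
\liminf\langle D(p\|\Mcal_\Scal)\rangle\ge\Phi_a(\kappa)+\frac{c^3}{12a^2}-O(a^{-11/5}).
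\]
For $a\ge a_0(c)$ this is at least $\Phi_a(\kappa)+c^3/(24a^2)$.
\end{proof}

\end{document}
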